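# A Counterexample and a Corrected Weak Convergence Theorem for a Bilevel Pseudomonotone Equilibrium Algorithm in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** G. Li proposed a subgradient extragradient algorithm for bilevel equilibrium problems with pseudomonotone, Lipschitz-type continuous bifunctions and asserted its weak convergence. We show that this theorem is false as stated. For one monotone problem in the plane and every admissible pair of stepsizes, the algorithm has an orbit of period four. The published argument uses an inequality that does not follow from its hypotheses. When this inequality is added as an assumption, we give a short proof of the entire original conclusion for the original range of stepsizes. The added assumption holds, for instance, if every bilevel solution also solves the upper-level problem on the whole space.

## 1. Introduction

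Throughout, $H$ denotes a real Hilbert space, and $C\subset H$ is nonempty, closed and convex. For a bifunction $h:H\times H\to\mathbb R$ and a set $K\subset H$, the equilibrium problem [1] asks for a point of
$$EP(h,K)=\{x\in K:\ h(x,y)\ge0\ \ \forall y\in K\}.\tag{1}$$

Quoc et al. [2] adapted the extragradient method to this problem. Censor et al. [3] showed, for variational inequalities, that the second step of the method may be taken over a half-space. Popov's method [4] instead saves work by reusing an evaluation from the preceding iteration. Malitsky and Semenov [5] combined these two devices for variational inequalities, and Liu and Kong [6] did so for equilibrium problems.

Given two bifunctions $f$ and $g$, the bilevel equilibrium problem is to find a point of
$$\Omega=EP(f,S),\qquad\text{where } S=EP(g,C).\tag{2}$$
Anh and An [7] gave a subgradient extragradient method for strongly monotone $f$. Balhag et al. [8] obtained weak convergence of a proximal method for monotone $f$ and $g$, using an unbounded penalty parameter and a geometric summability condition. Li [9, Theorem 1] asserted that Algorithm 1 below converges weakly with constant stepsizes when both bifunctions are only pseudomonotone.

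That assertion cannot be proved at its stated strength, because it is false (Theorem 1). The error lies between formulas (55) and (56) of [9], where $f(y_n,p)\le0$ is inferred from pseudomonotonicity for $p\in\Omega$. The inference requires $f(p,y_n)\ge0$. Membership in $\Omega$ guarantees this when $y_n\in S$, but the algorithm only places $y_n$ in a half-space containing $S$. We know of no earlier counterexample or correction.

We then assume the missing inequality and prove the original conclusion (Theorem 2). The proof is simpler than the argument in [9] in three ways.

* One estimate, the sum of two proximal inequalities, replaces the separate computations for the two levels.
* The test point in this estimate is left free, so the same estimate also identifies the weak cluster points.
* One nonincreasing quantity gives both the strong convergence of $P_\Omega x_n$ and the weak convergence of $x_n$. Neither Opial's theorem nor a lemma on perturbed monotone sequences is needed.

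The ingredients of this second proof are known. The nonincreasing quantity is the usual one for Popov-type methods [4–6]. Extragradient and Popov steps are treated jointly in, for example, [10]. The Cauchy argument for the projections is the standard one for Fejér monotone sequences [11, 12], and a version of it appears in [9].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\partial_2h(x,y)$ for the subdifferential of $h(x,\cdot)$ at $y$, and we put
$$\Delta_h(x,y,z)=h(x,z)-h(x,y)-h(y,z).$$
In this section, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$.

**Definition 1.** A bifunction $h$ is called

(i) *pseudomonotone* if $h(x,y)\ge0$ implies $h(y,x)\le0$ for all $x,y\in H$;

(ii) *Lipschitz-type continuous* with constants $k_1,k_2>0$ if $\Delta_h(x,y,z)\le k_1\|x-y\|^2+k_2\|y-z\|^2$ for all $x,y,z\in H$.

**Lemma 1** (see [12]). *A point $y\in K$ equals $P_Kx$ if and only if*
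$$\langle x-y,z-y\rangle\le0,\qquad\forall z\in K,\tag{3}$$
*or, equivalently,*
$$\|z-y\|^2\le\|x-z\|^2-\|x-y\|^2,\qquad\forall z\in K.\tag{4}$$

For a convex lower semicontinuous function $\varphi:H\to\mathbb R$, the point
$$\operatorname{prox}^K_\varphi(x)=\operatorname{argmin}\left\{\varphi(y)+\tfrac12\|x-y\|^2:\ y\in K\right\}\tag{5}$$
exists and is unique [12].

**Lemma 2** (see [12]). *A point $y\in K$ equals $\operatorname{prox}^K_\varphi(x)$ if and only if there is $v\in\partial\varphi(y)$ with*
$$K\subset\{z\in H:\ \langle x-v-y,z-y\rangle\le0\}.\tag{6}$$
*In that case,*
$$2\varphi(y)+\|x-y\|^2+\|y-z\|^2\le2\varphi(z)+\|x-z\|^2,\qquad\forall z\in K.\tag{7}$$

Here (6) is the first-order optimality condition. Inequality (7) follows from it by expanding the last term of $\varphi(z)-\varphi(y)\ge\langle v,z-y\rangle\ge\langle x-y,z-y\rangle$.

**Lemma 3** (Minty's argument; cf. [1]). *Let $h$ be pseudomonotone, upper semicontinuous in its first variable, and convex and lower semicontinuous in its second, with $h(x,x)=0$ for all $x$. Then $EP(h,K)$ is closed and convex.*

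*Proof.* The set $M=\{x\in K: h(y,x)\le0\ \forall y\in K\}$ is closed and convex and contains $EP(h,K)$. Conversely, let $x\in M$, $y\in K$ and $z_r=(1-r)x+ry$ with $0<r<1$. Then
$$0=h(z_r,z_r)\le(1-r)h(z_r,x)+r\,h(z_r,y)\le r\,h(z_r,y).$$
Dividing by $r$ and letting $r\to0$ gives $h(x,y)\ge0$. Hence $M=EP(h,K)$. ∎

## 3. Main Results

The hypotheses of [9, Theorem 1] are that $\Omega\ne\emptyset$, that $f,g:H\times H\to\mathbb R$ satisfy

* **(A1)** $f$ and $g$ are pseudomonotone;
* **(A2)** $f(\cdot,y)$ and $g(\cdot,y)$ are sequentially weakly upper semicontinuous for every $y\in H$;
* **(A3)** $f(x,\cdot)$ and $g(x,\cdot)$ are convex, lower semicontinuous and subdifferentiable for every $x\in H$;
* **(A4)** $g$ is Lipschitz-type continuous with constants $c_1,c_2$, and $f$ with constants $d_1,d_2$;

and that the stepsizes satisfy
$$0<\beta<\min\left\{\frac1{2c_1},\frac1{2c_2}\right\},\qquad 0<\lambda<\frac1{4d_1+2d_2}.\tag{8}$$
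The asserted conclusion is that $x_n\rightharpoonup\lim_kP_\Omega x_k$ for the following method.

**Algorithm 1** (Li [9]).

*Initialization.* Take $x_0,y_0,y_{-1}\in C$ and $n=0$.

*Step 1.* Compute
$$u_n=\operatorname{prox}^{C}_{\beta g(x_n,\cdot)}(x_n),\qquad t_n=\operatorname{prox}^{C_n}_{\beta g(u_n,\cdot)}(x_n),$$
where $w_n\in\partial_2g(x_n,u_n)$ and $C_n=\{z:\langle x_n-\beta w_n-u_n,z-u_n\rangle\le0\}$.

*Step 2.* Compute
$$x_{n+1}=\operatorname{prox}^{H_n}_{\lambda f(y_n,\cdot)}(x_n),\qquad y_{n+1}=\operatorname{prox}^{T_n}_{\lambda f(y_n,\cdot)}(x_{n+1}),$$
where $v_n\in\partial_2f(y_{n-1},y_n)$ and
$$H_n=\{z:\langle x_n-\lambda v_n-y_n,z-y_n\rangle\le0\},\qquad T_n=\{z:\|z-t_n\|\le\|z-x_n\|\}.$$

*Step 3.* Stop if $x_{n+1}=y_n=x_n=u_n$. Otherwise increase $n$ by one and repeat.

**Remark 1.** As in formulas (31) and (45)–(46) of [9], the subgradients $w_n$ and $v_{n+1}$ are those supplied by the optimality conditions for $u_n$ and $y_{n+1}$. Thus (6) gives $C\subset C_n$ and $T_n\subset H_{n+1}$ for $n\ge0$. In our counterexamples all subgradients are unique, so no choice arises. Convergence statements refer to runs that do not stop.

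**Remark 2.** Taking $x=y=z$ in (A4) and then using (A1) gives $f(x,x)=g(x,x)=0$. By Lemma 3, first $S$ and then $\Omega$ are closed and convex, so $P_\Omega$ is well defined.

We first show that the hypotheses above do not imply convergence.

**Theorem 1.** *Let $H=C=\mathbb R^2$, $e=(1,0)$, and*
$$g(x,y)=\langle x,y-x\rangle,\qquad f(x,y)=\langle e,x-y\rangle.\tag{9}$$
*Then $\Omega=\{0\}$, and (A1)–(A4) hold with $c_1=c_2=\frac12$ and arbitrary $d_1,d_2>0$. For every $\beta\in(0,1)$ and $\lambda>0$, there are initial points for which Algorithm 1 never stops and $\{x_n\}$ cycles through four distinct nonzero points. In particular, [9, Theorem 1] is false.*

*Proof.* We have $g(x,y)+g(y,x)=-\|x-y\|^2$ and $f(x,y)+f(y,x)=0$, which gives (A1). Both bifunctions are continuous, and affine in $y$, which gives (A2) and (A3). Condition (A4) follows from $\Delta_g(x,y,z)=\langle x-y,z-y\rangle$ and $\Delta_f=0$. Since $g(0,\cdot)=0$ and $g(x,0)=-\|x\|^2$, we have $S=\Omega=\{0\}$.

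Put $q=1-\beta(1-\beta)/2\in(0,1)$. Step 1 gives
$$u_n=(1-\beta)x_n,\qquad w_n=x_n,\qquad C_n=\mathbb R^2,\qquad t_n=x_n-\beta u_n=(2q-1)x_n.$$
The midpoint of $x_n$ and $t_n$ is $qx_n$, and $x_n-t_n=2(1-q)x_n$. Hence
$$T_n=\{z:\ \langle z,x_n\rangle\le q\|x_n\|^2\}.\tag{10}$$
In Step 2 we have $v_n=-e$, so $H_n=\{z:\langle x_n+\lambda e-y_n,z-y_n\rangle\le0\}$. By (3), $x_{n+1}=P_{H_n}(x_n+\lambda e)=y_n$ for every $n\ge0$. The algorithm therefore reduces to
$$x_1=y_0,\qquad x_{n+2}=P_{T_n}(x_{n+1}+\lambda e),\quad n\ge0.\tag{11}$$

Let $k=\sqrt{(1-q)/(1+q)}$, $a=\frac\lambda2(1,k)$ and $b=\frac\lambda2(1,-k)$. Then
$$a+b=\lambda e,\qquad\langle a,b\rangle=q\|a\|^2=q\|b\|^2.$$
Start from $x_0=a$ and $y_0=y_{-1}=2a$, so that $x_1=2a$. By (10),
$$T_0=\{z:\langle a,z-b\rangle\le0\},\qquad T_1=\{z:\langle a,z-2b\rangle\le0\}.$$
Now (11) and (3) give
$$x_2=P_{T_0}(b+3a)=b,\qquad x_3=P_{T_1}(2b+a)=2b.$$
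The same computation with $a$ and $b$ interchanged gives $x_4=a$ and $x_5=2a$. Thus $\{x_n\}$ is the sequence
$$a,\ 2a,\ b,\ 2b,\ a,\ 2a,\ b,\ 2b,\ \dots$$
Since $x_{n+1}\ne x_n$ for all $n$, the stopping test is never met. ∎

On this orbit $f(y_n,0)=\langle e,y_n\rangle>0$ for every $n$, contrary to the inequality used after formula (55) of [9]. We now make that inequality a hypothesis, though only for large $n$:

* **(A5)** there is $N\ge1$ such that $f(y_n,p)\le0$ for all $p\in\Omega$ and $n\ge N$.

By (A1), condition (A5) holds for all initial points whenever $\Omega\subset EP(f,H)$.

The next estimate serves both steps of the algorithm.

**Lemma 4.** *Let $h$ be a bifunction that is convex and lower semicontinuous in its second variable. Given $\tau>0$, $s,x,y\in H$ and $v\in\partial_2h(s,y)$, put*
$$D=\{z:\langle x-\tau v-y,z-y\rangle\le0\},\qquad x^+=\operatorname{prox}^D_{\tau h(y,\cdot)}(x).$$
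*Then, for all $z\in D$,*
$$\|x^+-z\|^2+\|x-y\|^2+\|y-x^+\|^2\le\|x-z\|^2+2\tau h(y,z)+2\tau\Delta_h(s,y,x^+).\tag{12}$$

*Proof.* By Lemma 2, $y=\operatorname{prox}^D_{\tau h(s,\cdot)}(x)$. So (7) applies to both $y$ and $x^+$:
$$\begin{aligned}
2\tau h(s,y)+\|x-y\|^2+\|y-x^+\|^2&\le2\tau h(s,x^+)+\|x-x^+\|^2,\\
2\tau h(y,x^+)+\|x-x^+\|^2+\|x^+-z\|^2&\le2\tau h(y,z)+\|x-z\|^2.
\end{aligned}$$
The sum of these inequalities is (12). ∎

**Lemma 5.** *Assume (A1)–(A4) and (8). Put $\delta=\min\{1-2\beta c_1,\ 1-4\lambda d_1-2\lambda d_2\}>0$ and*
$$E_n(z)=\|x_n-z\|^2+4\lambda d_1\|x_n-y_{n-1}\|^2.$$
*Then, for $z\in C$ and $n\ge0$,*
$$\|t_n-z\|^2+\delta\|x_n-u_n\|^2\le\|x_n-z\|^2+2\beta g(u_n,z),\tag{13}$$
*and, for $z\in S$ and $n\ge1$,*
$$E_{n+1}(z)+\delta\left(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2\right)\le E_n(z)+2\lambda f(y_n,z).\tag{14}$$

*Proof.* Apply Lemma 4 with $(h,\tau,s,x,y)=(g,\beta,x_n,x_n,u_n)$ and $D=C_n\supset C$. Together with (A4) and $2\beta c_2<1$, this gives (13).

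Let $z\in S$. Since $u_n\in C$, (A1) gives $g(u_n,z)\le0$. So (13) shows that $z\in T_n\subset H_{n+1}$ for all $n\ge0$. For $n\ge1$ we may therefore apply Lemma 4 at $z$ with $(h,\tau,s,x,y)=(f,\lambda,y_{n-1},x_n,y_n)$ and $D=H_n$. This gives (14), because (A4) and $\|\xi+\eta\|^2\le2\|\xi\|^2+2\|\eta\|^2$ imply
$$\Delta_f(y_{n-1},y_n,x_{n+1})\le2d_1\|x_n-y_{n-1}\|^2+2d_1\|x_n-y_n\|^2+d_2\|x_{n+1}-y_n\|^2.\qquad∎$$

**Theorem 2.** *Assume $\Omega\ne\emptyset$, (A1)–(A4), (8) and the additional condition (A5). Then, for the sequence generated by Algorithm 1, $P_\Omega x_n$ converges strongly to a point $\bar x\in\Omega$, and $x_n\rightharpoonup\bar x$.*

*Proof.* Let $p\in\Omega$. By (14) and (A5), the nonnegative sequence $\{E_n(p)\}_{n\ge N}$ is nonincreasing. Hence $\{x_n\}$ is bounded, and (14) gives
$$x_n-y_n\to0,\qquad x_{n+1}-y_n\to0.$$
Since $y_{n+1}\in T_n$, it follows that $\|t_n-x_n\|\le2\|y_{n+1}-x_n\|\to0$. By boundedness, for every $z\in H$,
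$$\|t_n-z\|^2-\|x_n-z\|^2\to0,\qquad E_{n+1}(z)-E_n(z)\to0.\tag{15}$$

As $g(u_n,p)\le0$, (13) with $z=p$ now gives $x_n-u_n\to0$. For general $z$, (13)–(15) give
$$\liminf_{n\to\infty}g(u_n,z)\ge0\quad(z\in C),\qquad\liminf_{n\to\infty}f(y_n,z)\ge0\quad(z\in S).$$
Suppose $x_{n_j}\rightharpoonup\hat x$. Then $u_{n_j}\rightharpoonup\hat x$ and $y_{n_j}\rightharpoonup\hat x$, and $\hat x\in C$ because $C$ is weakly closed. By (A2), the first inequality gives $\hat x\in S$, and the second gives $\hat x\in\Omega$.

Put $p_n=P_\Omega x_n$. For $m\ge n\ge N$, (4) and the monotonicity of $m\mapsto E_m(p_n)$ give
$$\|p_n-p_m\|^2\le E_m(p_n)-E_m(p_m)\le E_n(p_n)-E_m(p_m).$$
So the nonnegative sequence $\{E_n(p_n)\}_{n\ge N}$ is nonincreasing and hence convergent. The same inequality then shows that $\{p_n\}$ is Cauchy. Let $\bar x\in\Omega$ be its limit.

Every weak cluster point $\hat x$ of $\{x_n\}$ lies in $\Omega$, so (3) gives $\langle x_n-p_n,\hat x-p_n\rangle\le0$. Passing to the limit along a subsequence converging weakly to $\hat x$, we obtain $\|\hat x-\bar x\|^2\le0$. Thus $\bar x$ is the only weak cluster point of the bounded sequence $\{x_n\}$, and $x_n\rightharpoonup\bar x$. ∎

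**Remark 3.** The sufficient condition $\Omega\subset EP(f,H)$ is restrictive. It can be relaxed to $\Omega\subset EP(f,C)$ if the algorithm is changed so that $y_{n+1}$ is computed over $T_n\cap C$. Indeed, the proofs use the definition of $y_{n+1}$ only through $y_{n+1}\in T_n$ and $S\subset H_{n+1}$. Both facts persist, since $S\subset T_n\cap C\subset H_{n+1}$. Moreover $y_n\in C$ for all $n$, so (A5) follows from (A1).

**Remark 4.** The orbit of Theorem 1 also disproves [9, Theorem 2], which concerns a self-adaptive version of Algorithm 1. That version fixes $\mu\in(0,\frac14)$ and arbitrary $\beta_0,\lambda_0>0$, and updates
$$\beta_{n+1}=\min\{\beta_n,\mu R_g(x_n,u_n,t_n)\},\qquad\lambda_{n+1}=\min\{\lambda_n,\mu R_f(y_{n-1},y_n,x_{n+1})\}.$$
Here $R_h(x,y,z)=(\|x-y\|^2+\|y-z\|^2)/\Delta_h(x,y,z)$ if the denominator is positive, and $R_h(x,y,z)=+\infty$ otherwise. For the bifunctions (9), $R_g\ge2$ and $R_f=+\infty$. So if $\beta_0\le2\mu$, the stepsizes never change and the same cycle occurs. The stopping test of that version also requires $x_{n+1}=x_n$ and is never met.

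## 4. Numerical Examples

Both examples are exact and can be checked by hand. In both, $H=C=\mathbb R^2$, $g$ is as in (9), and $\beta=\frac12$. Thus $q=\frac78$ and $k=1/\sqrt{15}$. We put $a=(1,k)$ and $b=(1,-k)$.

**Example 1.** Take $f$ as in (9), $d_1=d_2=\frac1{14}$ and $\lambda=2$, so that (8) holds. Table 1 lists one period of the orbit with $x_0=a$ and $y_0=y_{-1}=2a$.

**Table 1:** One period of Algorithm 1.

| $n$ | $x_n$ | $T_n$ | $x_{n+1}+\lambda e$ | $y_{n+1}=x_{n+2}$ |
|---|---|---|---|---|
| 0 | $(1,k)$ | $z_1+kz_2\le14/15$ | $(4,2k)$ | $(1,-k)$ |
| 1 | $(2,2k)$ | $z_1+kz_2\le28/15$ | $(3,-k)$ | $(2,-2k)$ |
| 2 | $(1,-k)$ | $z_1-kz_2\le14/15$ | $(4,-2k)$ | $(1,k)$ |
| 3 | $(2,-2k)$ | $z_1-kz_2\le28/15$ | $(3,k)$ | $(2,2k)$ |

**Example 2.** A strongly convex upper-level objective does not prevent cycling. Let $f(x,y)=\phi(y)-\phi(x)$ with $\phi(y)=\frac12\|y-4e\|^2$, and let $\lambda=1$. Again $\Omega=\{0\}$ and $\Delta_f=0$, and (A1)–(A4) and (8) hold with $d_1=d_2=\frac1{14}$.

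The functions $f(y_{n-1},\cdot)$ and $f(y_n,\cdot)$ differ by a constant, so Lemma 2 gives $x_{n+1}=y_n$. Completing the square in (5) then gives
$$x_{n+2}=P_{T_n}\left(\tfrac12x_{n+1}+a+b\right).$$
Starting from $x_0=a$ and $y_0=y_{-1}=\frac32a$, we obtain from (10)
$$x_2=P_{T_0}\left(b+\tfrac74a\right)=b,\qquad x_3=P_{T_1}\left(\tfrac32b+a\right)=\tfrac32b.$$
By symmetry, the sequence cycles through $a,\frac32a,b,\frac32b$.

## 5. Conclusion

The two convergence theorems of [9] fail under their stated hypotheses, already for a monotone problem in $\mathbb R^2$ with a unique solution. For the constant-stepsize algorithm, adding (A5) restores the whole conclusion on the original range of stepsizes, by one estimate applied twice. We have shown that (A5) is sufficient and cannot simply be dropped. We do not claim that every convergent run satisfies it.
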